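# Shortest trajectories for unbiased inference of lattice hopping rates under motion blur and localization error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-based estimators link the hopping rates of a lattice random walk to cumulants of its blurred and noisy displacements. Evaluated on a finite trajectory they are biased, and averaging over more trajectories does not remove the bias. Here we ask how many frames are needed for exactly unbiased estimation, from the displacements, of the $3^d-1$ hopping rates on a $d$-dimensional lattice. If the localization error may depend on the motion within its own frame, the answer is $2d+2$. We construct the estimators, explicitly in 2D, where six frames suffice. With one frame fewer, two populations of molecules can give identically distributed displacements although all their mean rates differ. If the errors are independent of the walk and the shutter is unknown, the minimum is $2d+1$ for $d\ge4$. For $d\le3$ it remains $2d+2$ among polynomial estimators of degree at most $2d$, even with Gaussian errors and a rectangular shutter. In these dimensions the bound also holds for every estimator of the highest-order coefficient that does not rely on the exact lattice spacing.

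## I. Introduction

For diffusion without drift, the covariance-based estimator (CVE) cancels motion blur and localization error exactly, even on very short trajectories [1, 2]. Mishima [3] extended it to a drifting walk on a 2D lattice. He expressed the eight hopping rates through coefficients $v_x,v_y,D_x,D_y,A,B,C,E$ and gave a recipe that recovers these from cumulants of adjacent displacements. The recipe is an identity between ensemble averages. When it is applied to each trajectory separately, the drift and the products of covariances have to be estimated too, which introduces a bias. For example, with $n$ noiseless displacements in 1D, the resulting estimate of $D$ has mean $D(1-3/n)$. Such a bias persists however many trajectories are collected [4]. Pooling the trajectories first does not cure it if the molecules differ from one another.

For independent observations the remedy is classical. Fisher's $k$-statistics [5] estimate a cumulant of order $r$ without bias from $r$ observations, and Halmos [6] developed the theory of minimal sample sizes for unbiased estimation. Recorded displacements, however, are dependent. The direct adaptation, which estimates each factor of a product on a separate stretch of the trajectory, takes $4d$ frames in $d$ dimensions. The link between unbiased estimation for one unit and identification of a population mean is known from work on short panels [7]. We know of no earlier determination of the minimal length for blurred, noisy lattice walks.

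Here we show that the recipe can be made exactly unbiased with $2d+2$ frames. We then find the single linear obstruction that appears when one frame is removed. It yields indistinguishable populations when the localization error depends on the motion during the exposure, as it does in real images [8, 9]. For independent errors and an unknown shutter, the obstruction applies to cumulants of order up to six and can be bypassed from order seven on.

## II. Results

### A. Observation models and the 1D walk with drift

We take the frame interval and the lattice spacing as units. The walk $X(t)$ hops by $j\in\{-1,0,1\}^d\setminus\{0\}$ at rate $k_j>0$. Its cumulants per unit time are

$$\kappa_\alpha=\sum_j k_j\,j^\alpha ,\qquad j^\alpha=j_1^{\alpha_1}\cdots j_d^{\alpha_d}. \tag{1}$$

On $\{-1,0,1\}^d$, the indicator of a point is a product of factors $(x_l^2\pm x_l)/2$ and $1-x_l^2$. Hence the rates and the $\kappa_\alpha$ with $0\neq\alpha\in\{0,1,2\}^d$ determine each other linearly. Moreover, every $k_j$ involves the top coefficient $\kappa_{\mathbf 2}$, where $\mathbf 2=(2,\dots,2)$. In 2D, $\kappa_{\mathbf 2}=E$.

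Frame $i$ covers the time interval $(i-1,i]$. Let $\xi_i=X(i)-X(i-1)$. We write the recorded positions and their displacements as

$$X_i=X(i-1)+e_i,\qquad U_i=X_{i+1}-X_i=(\xi_i-e_i)+e_{i+1}. \tag{2}$$

We consider three nested classes of cameras.

* **Frame-local errors.** The pairs $(\xi_i,e_i)$ are independent and identically distributed, with all moments finite.
* **Independent errors.** For a probability measure $s$ on $[0,1]$, called the shutter,
$$e_i=\int_0^1\bigl[X(i-1+t)-X(i-1)\bigr]\,s(dt)+\varepsilon_i. \tag{3}$$
The $\varepsilon_i$ are independent of each other and of $X$, are identically distributed, and have all moments finite. The model of [3] has Gaussian $\varepsilon_i$.
* **Perfect camera.** Here $e_i=0$.

In (3), a hop at time $t$ within the frame enters $e_i$ with weight $u(t)=s([t,1])$. The motion blur coefficient [1] is $R=\int_0^1u(1-u)\,dt$. A *rectangular* shutter is uniform on $[0,\tau]$, with $0<\tau\le1$, and has $R=\tau/6$.

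An *estimator from $L$ frames* is a measurable function of $U_1,\dots,U_{L-1}$. It is *unbiased* for a class of cameras if it is integrable and has the correct mean for all positive rates and all cameras in the class. A *population* is a probability distribution of rates and cameras, sampled independently for each trajectory.

In 1D, the CVE relation reads $\langle U_1^2\rangle+2\langle U_1U_2\rangle=2D+3v^2$. Since $U_1$ and $U_3$ are independent, $U_1^2+2U_1U_2-3U_1U_3$ is unbiased for $2D$. It uses four frames. Three frames provide only two second moments for the three unknowns $v^2$, $D$ and $\mathrm{cov}(U_1,U_2)$. We now extend both observations to higher dimensions.

### B. The minimal number of frames

**Theorem 1 (frame-local errors).** *Let $d\ge1$.*

*(a) Every $k_j$ has an unbiased estimator from $2d+2$ frames that is a polynomial of degree at most $2d$.*

*(b) No $k_j$ has an unbiased estimator from $2d+1$ frames. Moreover, there are two populations with bounded rates that give the same law of $(U_1,\dots,U_{2d})$ and different means of $k_j$ for every $j$. Both statements hold even if the shutter is known to be continuously open and the errors $\varepsilon_i$ defined by (3) have mean zero given the path $X$.*

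Suppose the rates and the error moments of order $4d$ are bounded over a population. By (a), $M$ trajectories of $2d+2$ frames give its mean rates with mean square error $O(1/M)$. By (b), trajectories of $2d+1$ frames do not determine these means, however many are recorded.

**Theorem 2 (independent errors).**

*(a) No $k_j$ has an unbiased estimator from $2d$ frames, even for the perfect camera.*

*(b) If $d\ge4$, every $k_j$ has an unbiased estimator from $2d+1$ frames, with the shutter and the error law both unknown.*

*(c) If $d\ge2$ and the value of $R$ is known and at most $1/6$, then $2d+1$ frames also suffice.*

*(d) Let $d\le3$. Let the errors be Gaussian with unknown covariance matrix, and let the shutter be rectangular with unknown $\tau$. Then no polynomial of degree at most $2d$ in the displacements of $2d+1$ frames is unbiased for any $k_j$ or for $\kappa_{\mathbf 2}$.*

*(e) In the setting of (d), let the lattice spacing $\delta$ range over a nonempty open interval. Then no estimator from $2d+1$ frames is unbiased for $\delta^{2d}\kappa_{\mathbf 2}$, the top coefficient in physical units.*

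The estimators in (b) and (c) are polynomials of degree at most $2d$. The estimator of $\kappa_{\mathbf 2}$ constructed for Theorem 1(a) is homogeneous of degree $2d$, so it works for every spacing. The bound in (e) is therefore attained with $2d+2$ frames.

### C. Unbiased estimators from $2d+2$ frames

The $\kappa_\alpha$ of order $r$ are, up to multinomial factors, the coefficients of the polynomial $\theta\mapsto\sum_jk_j(\theta\cdot j)^r$. They are thus linear combinations of the $r$th cumulant rates of finitely many projections $\theta\cdot X$. It suffices to treat one scalar projection, whose cumulant rates we denote by $\kappa_r$.

Let $c_a$ be the $a$th cumulant of $U_i$. For $a,b\ge1$, let $c_{a,b}$ be the joint cumulant of $a$ copies of $U_i$ and $b$ copies of $U_{i+1}$. Expand a joint cumulant of displacements by multilinearity, using (2). Only terms whose arguments all belong to one frame survive. Hence the cumulant vanishes unless it involves one displacement or two adjacent ones. Also, $c_a$ is the sum of the $a$th cumulants of $e$ and of $\xi-e$, and $c_{a,b}$ is the joint cumulant of $a$ copies of $e$ and $b$ copies of $\xi-e$. Writing $\xi=e+(\xi-e)$ gives the recipe of [3] in the form

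$$\kappa_r=c_r+\sum_{a=1}^{r-1}\binom ra c_{a,r-a}. \tag{4}$$

We regard $c_a$ and $c_{a,b}$ as indeterminates of *degree* $a$ and $a+b$, and of *width* 1 and 2, respectively. Degree and width add over products, and width never exceeds degree. Let $\mathcal P_r$ be the space of polynomials that are homogeneous of degree $r$.

For a word $w=w_1\cdots w_n$ of nonnegative integers, put $[w]=U_1^{w_1}\cdots U_n^{w_n}$. The moment–cumulant formula expresses its mean as a polynomial $\langle w\rangle$, as follows. Place $w_i$ labels on site $i$, and sum over the partitions of the labels in which every block occupies one site or two adjacent sites. A block contributes a factor $c_a$ or $c_{a,b}$ accordingly.

Let $\mathcal M_{r,n}\subseteq\mathcal P_r$ be the span of the $\langle w\rangle$ with $\sum w_i=r$ and length at most $n$. Every element of $\mathcal M_{r,n}$ has an unbiased estimator from $n+1$ frames that is homogeneous of degree $r$.

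**Lemma 1.** $\mathcal M_{r,r+1}=\mathcal P_r$.

*Proof.* Suppose $w$ has $m$ nonzero letters. Each term of $\langle w\rangle$ has width at least $m$, with equality exactly when the labels on each site lie in a single block. Let $K(w)$ be the part of width $m$. It is a sum over the matchings of adjacent nonzero letters, in which a matched pair $ab$ contributes $c_{a,b}$ and an unmatched letter $a$ contributes $c_a$. Such sums are Euler's continuants. For words $w,w'$ without zeros, possibly empty, and letters $a,b\ge1$,

$$K(w0w')=K(w)K(w'),\qquad K(w\,a\,b\,w')-K(w\,a\,0\,b\,w')=c_{a,b}\,K(w)K(w'). \tag{5}$$

We claim that every monomial of width $m$ is a linear combination of products $K(w)K(w')$, where $w$ and $w'$ have no zeros and have $m$ letters in total. We use induction on $m$, the case $m=0$ being trivial. If the monomial has a factor $c_{a,b}$, apply the claim to the cofactor and then use (5). Otherwise it is $c_{a_1}\cdots c_{a_m}$. This differs from $K(a_1\cdots a_m)$ by monomials of the kind just treated, which proves the claim.

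The word $w0w'$ has length $m+1$. Thus a monomial of degree $r$ and width $m$ lies in $\mathcal M_{r,m+1}$, up to monomials of degree $r$ and larger width. Downward induction from width $r$ completes the proof. ∎

By (4), $\kappa_r\in\mathcal P_r$, so $\kappa_r$ has an unbiased estimator $T_r$ from $r+2$ frames. The rates require only $r\le2d$. This proves Theorem 1(a).

For $r\le4$ one may take

$$\begin{aligned}
T_1&=[1],\qquad T_2=[2]+2[11]-3[101],\\
T_3&=[3]+3[21]+3[12]-9[201]-14[111]+16[1101],\\
T_4&=[4]+4[31]+6[22]+4[13]-12[301]-9[202]-84[211]\\
&\quad+60[2101]+60[2011]-24[1201]+84[1111]-96[11011]+6[11101].
\end{aligned}$$

Here, for example, $[2101]=U_1^2U_2U_4$. Write $T_r(x+y)$ for $T_r$ applied to the sum of the two coordinates, and similarly for other projections. The six-frame estimators of the 2D coefficients are $\hat v_x=T_1(x)$ and $2\hat D_x=T_2(x)$, their analogues for $y$, and

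$$\begin{aligned}
\hat A&=\tfrac14\bigl(T_2(x+y)-T_2(x-y)\bigr),\\
\hat B&=\tfrac16\bigl(T_3(x+y)-T_3(x-y)-2T_3(y)\bigr),\\
\hat C&=\tfrac16\bigl(T_3(x+y)+T_3(x-y)-2T_3(x)\bigr),\\
\hat E&=\tfrac1{12}\bigl(T_4(x+y)+T_4(x-y)-2T_4(x)-2T_4(y)\bigr).
\end{aligned}$$

On a longer trajectory, their averages over all windows of six frames remain unbiased.

### D. The obstruction with one frame fewer

The lower bounds come from a counting fact. If $r$ labels occupy $r$ consecutive sites, one on each, then exactly $r-1$ pairs of labels are neighbors.

Let $r\ge2$, and assign to each label $\ell\in\{1,\dots,r\}$ a site $i_\ell\in\{1,\dots,r\}$. For a set $S$ of labels, let $I_S$ be the indicator that all of them share a site. For disjoint nonempty sets $P,Q$, let $I_{P,Q}$ be the indicator that $P$ lies on one site and $Q$ on the next.

Put $\mu_q=(-1)^{q-1}(q-1)!$. For a partition $\pi$ of the labels, put $\mu(\pi)=\prod_{S\in\pi}\mu_{|S|}$. Möbius inversion on the partition lattice [10] gives

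$$\sum_\pi\mu(\pi)\prod_{S\in\pi}I_S=\mathbf 1\{i_1,\dots,i_r\text{ are distinct}\}. \tag{6}$$

Let $N$ be the number of pairs $(\ell,\ell')$ with $i_{\ell'}=i_\ell+1$. By the counting fact, the product of (6) with $r-1-N$ vanishes.

Where $\prod_{S\in\pi}I_S=1$, we have $N=\sum|P||Q|\,I_{P,Q}$, summed over ordered pairs of distinct blocks of $\pi$. Merging $P$ and $Q$ into one block $S$ gives a partition $\pi'$ with

$$-|P||Q|\,\mu(\pi)=\frac{|P|!\,|Q|!}{(|S|-1)!}\,\mu(\pi').$$

We therefore obtain, for every assignment of sites,

$$\sum_\pi\mu(\pi)\Bigl[(r-1)\prod_{S\in\pi}I_S+\sum_{S\in\pi}\ \sum_{(P,Q)}\frac{|P|!\,|Q|!}{(|S|-1)!}\,I_{P,Q}\prod_{S'\in\pi\setminus\{S\}}I_{S'}\Bigr]=0. \tag{7}$$

Here $(P,Q)$ runs over the ordered splittings of $S$ into two nonempty sets.

We encode (7) as a linear functional $\mathcal L$ on $\mathcal P_r$. For a monomial whose factors have degrees $q_1,q_2,\dots$, write $\mu=\prod_h\mu_{q_h}$. The value of $\mathcal L$ on the monomial is

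* $(r-1)\mu$, if it has no factor of width two;
* $\mu\,a!\,b!/(a+b-1)!$, if it has exactly one such factor, $c_{a,b}$;
* $0$ otherwise.

With this definition, (7) says precisely that $\mathcal L\langle w\rangle=0$ for every word with sum $r$ and length at most $r$. Appendix A shows that there is no further obstruction.

**Lemma 2.** *For $r\ge2$, $\mathcal M_{r,r}=\ker\mathcal L$.*

By (4), we may use the $\kappa_q$ and the $c_{a,b}$ as indeterminates instead. Since $\sum_{a=1}^{q-1}\binom qa a!(q-a)!/(q-1)!=q(q-1)$, we get

$$\mathcal L\Bigl(\prod_h\kappa_{q_h}\Bigr)=\mu\Bigl(\sum_hq_h^2-1\Bigr),\qquad
\mathcal L\Bigl(c_{a,b}\prod_h\kappa_{q_h}\Bigr)=\mu\,\frac{a!\,b!}{(a+b-1)!}. \tag{8}$$

In the second formula $\mu$ includes the factor $\mu_{a+b}$. Monomials with two or more factors of the form $c_{a,b}$ still map to zero. In particular, $\mathcal L\kappa_r=\mu_r(r^2-1)\ne0$.

### E. Two populations that $2d+1$ frames cannot distinguish

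To cover arbitrary estimators, we turn (7) into a differential equation for the likelihood. Let $r=2d$.

**The cameras.** A *type* is a pair $(p,q)\ne(0,0)$ with $p$, $q$ and $p+q$ all in $\{-1,0,1\}^d$. In each frame, events of the different types occur as independent Poisson processes, with mean numbers $\lambda_{p,q}=\lambda_{q,p}>0$. An event moves the particle by $p+q$ and adds $p$ to $e_i$. Put

$$k_j=\sum_{p+q=j}\lambda_{p,q},\qquad m_j=k_j-2\lambda_{j,0}.$$

We restrict the symmetric array $\lambda$ to the nonempty open cone where $3m_j<k_j$ for all $j\neq0$.

At time $t\in[0,1]$ within a frame, give the type $(j,0)$ the intensity $(1-t)(k_j-3m_jt)$. Give the type $(0,j)$ the intensity $t\bigl(k_j-3m_j(1-t)\bigr)$, and every other type the intensity $6t(1-t)\lambda_{p,q}$. These intensities are nonnegative and have the required integrals. Those with $p+q=j$ add up to the constant $k_j$, so $X$ is the walk with rates $k_j$. The errors are frame-local.

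By the symmetry of $\lambda$, the mean of $p$ given a hop $j$ at time $t$ is $(1-t)j$. The events with $p+q=0$ are independent of $X$ and contribute mean zero. Hence (3) holds with the continuously open shutter $s(dt)=dt$ and with errors of mean zero given $X$.

**The differential equation.** Let $z_1,\dots,z_r$ be points of the $d$-dimensional unit torus, and put $z_0=z_{r+1}=(1,\dots,1)$. By (2),

$$\Bigl\langle\prod_{i=1}^r z_i^{U_i}\Bigr\rangle=\exp\sum_{(p,q)}\lambda_{p,q}\sum_{i=0}^{r}\bigl(z_i^pz_{i+1}^q-1\bigr). \tag{9}$$

Let $f_1,\dots,f_r$ be the $2d$ functions $z^{(l)}-1$ and $1/z^{(l)}-1$, where $z^{(l)}$ is the $l$th coordinate of $z$. Put $f_S=\prod_{\ell\in S}f_\ell$. Consider either of the Laurent polynomials

$$h(z,z')=f_S(z),\qquad h(z,z')=f_P(z)f_Q(z'),$$

with $S,P,Q$ nonempty and $P\cap Q=\emptyset$. Expand it as $\sum h_{p,q}z^pz'^q$. In each coordinate, at most one factor can raise an exponent and at most one can lower it. So every nonconstant term corresponds to a type. Also, $h$ vanishes at $z=z'=(1,\dots,1)$.

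Let $\partial_S$ or $\partial_{P,Q}$, respectively, be the derivative in $\lambda$ along the direction $(h_{p,q}+h_{q,p})/2$. These derivatives multiply (9) by

$$\sum_{i=1}^rf_S(z_i)\qquad\text{and}\qquad\frac12\sum_{i=1}^{r-1}\bigl[f_P(z_i)f_Q(z_{i+1})+f_Q(z_i)f_P(z_{i+1})\bigr].$$

Let $\mathcal D$ be the operator obtained from the left side of (7) by replacing each $I$ with the corresponding $\partial$. Multiply (7) by $\prod_\ell f_\ell(z_{i_\ell})$ and sum over all assignments of sites. Since the weights in (7) are symmetric in $P$ and $Q$, the result says that $\mathcal D$ annihilates (9). Taking Fourier coefficients gives

$$\mathcal D\,\mathbb P_\lambda(U=\mathbf u)=0\quad\text{for every value }\mathbf u\text{ of }U=(U_1,\dots,U_r). \tag{10}$$

The operator $\mathcal D$ has constant coefficients and no term of order zero. Only its first-order terms act on the linear function $k_j$. They come from the partition with one block, and their coefficients add up to $\mu_r(r^2-1)$. Each of these derivatives sends $k_j$ to the coefficient of $z^j$ in

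$$h(z,z)=\prod_{l=1}^d\bigl(2-z^{(l)}-1/z^{(l)}\bigr).$$

If $j$ has $|j|$ nonzero coordinates, it follows that

$$\mathcal Dk_j=\mu_r(r^2-1)(-1)^{|j|}2^{d-|j|}\ne0. \tag{11}$$

**The populations.** Take a smooth probability density $\chi$ with compact support in the cone. Put $\omega=\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. Integration by parts, with (10) and (11), gives

$$\int\omega\,d\lambda=0,\qquad\int\omega\,\mathbb P_\lambda(U=\mathbf u)\,d\lambda=0,\qquad\int\omega\,k_j\,d\lambda\ne0 .$$

The positive and negative parts of $\omega$ thus have the same nonzero mass. After normalization they are two populations with the same law of $U$ and different means of every $k_j$.

An unbiased estimator of $k_j$ would have different means in these two populations, which is impossible. The interchange of expectation and integration here is justified because, on the support of $\omega$, $\mathbb P_\lambda$ is bounded by a constant times $\mathbb P_{\bar\lambda}$ for one sufficiently large $\bar\lambda$ in the cone. This proves Theorem 1(b).

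For Theorem 2(a), take the perfect camera with $r-1$ displacements. Its characteristic function is $\exp\sum_jk_j\sum_{i=1}^{r-1}(z_i^j-1)$. With only $r-1$ sites, the right side of (6) vanishes. Repeat the argument with (6) in place of (7), taking $\partial_S$ to be the derivative in $k$ along the nonconstant coefficients of $f_S$. The resulting operator annihilates the likelihood and sends $k_j$ to $\mu_r(-1)^{|j|}2^{d-|j|}\neq0$, as required.

### F. Independent errors: a threshold between three and four dimensions

Consider again a scalar projection, and let $\eta_q$ be the cumulants of its error $\varepsilon$. The formula for cumulants of Poisson sums gives

$$c_{a,b}=\kappa_{a+b}\int_0^1u^a(1-u)^b\,dt+(-1)^b\eta_{a+b}. \tag{12}$$

The alternating error term appears also in [3, 11]. By the binomial theorem,

$$\beta_q:=\sum_{a=1}^{q-1}\binom{q-2}{a-1}c_{a,q-a}=R\,\kappa_q\qquad(q\ge3). \tag{13}$$

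Since $\sum_{a=1}^{q-1} a(q-a)=q(q^2-1)/6$, formula (8) gives

$$\mathcal L\Bigl(\beta_q\prod_h\kappa_{q_h}\Bigr)=\mu\,\frac{q(q+1)}6, \tag{14}$$

where $\mu$ includes the factor $\mu_q$.

**Saving a frame.** Suppose $G\in\mathcal P_r$ vanishes for all walks and cameras under consideration, and $\mathcal LG\ne0$. Then $\kappa_r-(\mathcal L\kappa_r/\mathcal LG)\,G$ has the value $\kappa_r$ and lies in $\mathcal M_{r,r}$ by Lemma 2. So $\kappa_r$ has an unbiased estimator from $r+1$ frames.

If the shutter is unknown and $r\ge7$, we eliminate $R$ between two orders in (13):

$$G=\kappa_{r-3}\beta_3-\kappa_3\beta_{r-3},\qquad\mathcal LG=\mu_3\mu_{r-3}\,\frac{12-(r-3)(r-2)}6\ne0 .$$

If $R\le1/6$ is known and $r\ge3$, we take

$$G=\beta_r-R\kappa_r,\qquad\mathcal LG=\mu_r(r+1)\Bigl(\frac r6-R(r-1)\Bigr)\ne0 .$$

Apply these with $r=2d$, and use Lemma 1 for the lower orders. This proves Theorem 2(b) and (c).

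**No such $G$ exists for $2\le r\le6$ when $\tau$ is unknown.** For a rectangular shutter and Gaussian errors of variance $\sigma^2$, formula (12) becomes

$$c_{1,1}=\gamma:=\frac{\tau\kappa_2}6-\sigma^2,\qquad c_{a,b}=\frac{a!\,b!}{(a+b+1)!}\,\tau\kappa_{a+b}\quad(a+b\ge3). \tag{15}$$

Let $\Phi$ denote this substitution. It maps $\mathcal P_r$ to polynomials in the independent variables $\tau,\gamma,\kappa_1,\dots,\kappa_r$. Define a linear functional $\mathcal L'$ on these polynomials by

$$\prod_h\kappa_{q_h}\mapsto\mu\Bigl(\sum_hq_h^2-1\Bigr),\qquad\gamma\prod_h\kappa_{q_h}\mapsto\mu,\qquad\tau\prod_h\kappa_{q_h}\mapsto\mu\,q_*(q_*+1).$$

Here $q_*=\max_hq_h$. In forming $\mu$, the variable $\gamma$ counts as a factor of degree two and $\tau$ is ignored. All other monomials map to zero.

When $r\le6$, a factor of degree at least three has the largest degree in its monomial. Comparing (8) with (15) therefore gives $\mathcal L=\mathcal L'\circ\Phi$. As $\mathcal L$ vanishes on $\mathcal M_{r,r}$ but not on $\kappa_r$, we conclude that

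$$\text{no }F\in\mathcal M_{r,r}\text{ satisfies }\Phi(F)=\kappa_r\qquad(2\le r\le6). \tag{16}$$

To prove Theorem 2(d), let $r=2d\le6$. Suppose a polynomial $T(U_1,\dots,U_r)$ of degree at most $r$ is unbiased for $k_j$ or for $\kappa_{\mathbf 2}$. Let $\Sigma$ be the error covariance matrix. Formula (15) holds for mixed coordinates as well, with the corresponding $\kappa_\alpha$ and $\Sigma_{lm}$.

Using $j_l^3=j_l$ in (1), write the mean of $T$ as a polynomial in $\tau$, the entries of $\Sigma$, and the $\kappa_\alpha$ with $\alpha\in\{0,1,2\}^d$. These variables range over a set with nonempty interior, so unbiasedness is a polynomial identity.

Grade this identity by the degree in each spatial coordinate, with $\tau$ of degree zero. The reduction $j_l^3=j_l$ only lowers degrees. A monomial of $T$ whose multidegree is not $\mathbf 2$ has degree below two in some coordinate, so it contributes nothing in multidegree $\mathbf 2$. Hence the part of $T$ of multidegree $\mathbf 2$, to which no reduction applies, has mean identically equal to a nonzero multiple of $\kappa_{\mathbf 2}$.

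In this identity, substitute $\kappa_{|\alpha|}$ for every $\kappa_\alpha$ and $\sigma^2$ for every $\Sigma_{lm}$. Each mixed moment becomes a scalar moment $\Phi\langle w\rangle$ with $w$ of length $r$, and $\kappa_{\mathbf 2}$ becomes $\kappa_r$. This contradicts (16) and proves (d). Part (e) is deduced from (d) in Appendix B.

## III. Discussion

We have determined how far the covariance-based recipe can be shortened while being made exactly unbiased. For frame-local errors, six frames are necessary and sufficient in 2D, and eight in 3D. A perfect camera already needs $2d+1$ frames, so blur and localization error together cost only one frame in every dimension.

With independent errors, that frame can sometimes be recovered because cumulants of different orders share the blur coefficient $R$. Equation (13) separates blur from error only at orders three and higher. Eliminating an unknown $R$ takes two different such orders, and hence total degree at least $3+4=7$. The rates require degree $2d$, which places the threshold between $d=3$ and $d=4$.

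Our results concern unbiasedness and identifiability. We have not optimized the variance of the estimators or the gap between the two populations in Section II E. One case is also left undecided. For $d\le3$, with independent errors, an unknown shutter and an exactly known lattice spacing, Theorem 2 does not exclude an estimator from $2d+1$ frames that is non-polynomial or has degree above $2d$. Such an estimator of $\kappa_{\mathbf 2}$ would fail to be unbiased for some arbitrarily small change of the spacing, by Theorem 2(e). It would also fail for some motion-dependent errors of mean zero, by Theorem 1(b).

## Appendix A: Proof of Lemma 2

Write $\mathcal M=\mathcal M_{r,r}$, $v=c_1$ and $\gamma=c_{1,1}$. We know that $\mathcal M\subseteq\ker\mathcal L$ and that $\mathcal L(v^r)=r-1\ne0$. It suffices to show that $\mathcal M$ and $v^r$ span $\mathcal P_r$.

By the proof of Lemma 1, $\mathcal P_r$ is spanned by $\mathcal M$ and the monomials of width $r$. These are the $v^{r-2i}\gamma^i$. Let $K_m=\langle1^m\rangle$, where $1^m$ is the word of $m$ ones. Then

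$$K_{-1}=0,\qquad K_0=1,\qquad K_m=vK_{m-1}+\gamma K_{m-2}.$$

Since $K_r=v^r+(r-1)v^{r-2}\gamma+\gamma^2(\cdots)$ belongs to $\mathcal M$, it remains to show that $v^{r-2i}\gamma^i\in\mathcal M$ for $i\ge2$. We may assume $r\ge4$.

Put $g_0=c_2+v^2$, $g_-=c_{1,2}+2v\gamma$ and $g_+=c_{2,1}+2v\gamma$. Let $a,b\ge0$ with $a+b=r-2$. Sorting the partitions by which neighbors are joined to the doubly occupied site gives three elements of $\mathcal M$:

$$\langle1^a\,2\,0\,1^b\rangle=g_0K_aK_b+g_-K_{a-1}K_b, \tag{A1}$$

$$\langle1^a\,0\,2\,1^b\rangle=g_0K_aK_b+g_+K_aK_{b-1}, \tag{A2}$$

$$\langle1^a\,2\,1^b\rangle=g_0K_aK_b+g_-K_{a-1}K_b+g_+K_aK_{b-1}+2\gamma^2K_{a-1}K_{b-1}. \tag{A3}$$

For $a<b$, the recurrence and induction on $a$ give

$$K_aK_{b-1}-K_{a-1}K_b=(-\gamma)^aK_{b-a-1}.$$

Subtract (A1) from the same formula with $a$ and $b$ exchanged. This shows that $g_-\gamma^aK_{r-3-2a}\in\mathcal M$ for $0\le2a\le r-3$.

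The polynomials $\gamma^aK_{r-3-2a}$ are triangular in the powers of $\gamma$, so they span all homogeneous polynomials of degree $r-3$ in $v$ and $\gamma$. Hence $g_-K_{a-1}K_b\in\mathcal M$ whenever $a+b=r-2$. Now (A1) gives $g_0K_aK_b\in\mathcal M$, and then (A2) gives $g_+K_aK_{b-1}\in\mathcal M$. Finally, (A3) gives $\gamma^2K_{a-1}K_{b-1}\in\mathcal M$.

Apply the claim in the proof of Lemma 1 to monomials whose width and degree both equal $r-4$. It shows that the products $K_{a-1}K_{b-1}$ span all homogeneous polynomials of degree $r-4$ in $v$ and $\gamma$. Thus $v^{r-2i}\gamma^i\in\mathcal M$ for every $i\ge2$. ∎

## Appendix B: Proof of Theorem 2(e)

Let $r=2d$ and $L=r+1$. With spacing $\delta$, the vector of displacements is $\delta H+W$. Here $H$ consists of the blurred displacements of the walk with unit spacing. The vector $W$ of error differences is an independent nondegenerate Gaussian vector. Suppose that $T(\delta H+W)$ is unbiased for $\delta^r\kappa_{\mathbf 2}$ for all rates, all $\tau$, all positive definite $\Sigma$ and all $\delta$ in an open interval.

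With positive probability no hop occurs, so $T(W)$ is integrable for every $\Sigma$. Therefore $\int|T(x)|e^{-\epsilon|x|^2}dx<\infty$ for every $\epsilon>0$. The convolution of $T$ with any nondegenerate Gaussian density is consequently an entire function. On real arguments, each of its derivatives is $O(e^{\epsilon|x|^2})$ for every $\epsilon>0$.

Let $\tilde T(x)=\langle T(x+W_0)\rangle$, where $W_0$ corresponds to $\Sigma=\mathrm{Id}$. For every real $\rho$, the variable $\tilde T(\delta H+\rho W)$ has mean $\delta^r\kappa_{\mathbf 2}$, because the combined error covariance is $\mathrm{Id}+\rho^2\Sigma$.

Let $n_j$ be the number of hops by $j$ in $[0,L]$. Given these counts, $H$ is bounded and its law does not depend on the rates. After multiplication by $\exp(L\sum_jk_j)$, unbiasedness is an identity between absolutely convergent power series in the rates. Comparing coefficients gives

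$$\bigl\langle\tilde T(\delta H+\rho W)\,\big|\,(n_j)\bigr\rangle=\frac{\delta^r}L\sum_jn_j\,j^{\mathbf 2}. \tag{B1}$$

For fixed $\rho$, the left side is an average, over bounded $H$, of an entire function evaluated at $\delta H$. It is thus entire in $\delta$, and (B1) holds for all real $\delta$.

Set $\rho=\delta$ and differentiate $r$ times at $\delta=0$. The growth bound on the derivatives of $\tilde T$ allows differentiation under the conditional expectation. The homogeneous Taylor polynomial $T_*$ of degree $r$ of $\tilde T$ at the origin then satisfies

$$\bigl\langle T_*(H+W)\,\big|\,(n_j)\bigr\rangle=\frac1L\sum_jn_j\,j^{\mathbf 2}.$$

Averaging over the counts shows that $T_*$ is unbiased for $\kappa_{\mathbf 2}$. This contradicts Theorem 2(d). ∎
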